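\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{1}}

\title{Optimal Robust Updates for Boosted Decision Stumps\\ via Ordinary Leaf Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosted decision stumps are one of the few models that can be trained on the exact adversarial loss. The main result of Andriushchenko and Hein is that, for $T$ stumps and an $l_\infty$-attack, this loss can be evaluated in $O(T\log T)$ time per input, and the best new stump on a given coordinate can be found from $n$ points in $O(n^2\,T\log T)$ time. Their update runs coordinate descent on a nonsmooth min-max objective. We give a short proof that needs no such iteration: an optimal robust stump is among the outputs of $O(nT)$ ordinary, non-robust fits of a single leaf value. The proof covers every convex non-increasing loss and gives the bound $O(n^2T+T\log T)$. For the exponential loss every fit is a closed formula, and the time can be reduced to $O(nT\log T+n\log n)$.
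\end{abstract}

\section{Introduction}
A small perturbation of the input can change the decision of an accurate classifier \cite{szegedy}. A natural defense is to minimize the loss under the worst perturbation \cite{madry}, but for tree ensembles even evaluating that loss is NP-hard \cite{kantchelian}. Andriushchenko and Hein \cite{ah} showed that ensembles of stumps under $l_\infty$-attacks are an exception, both for evaluation and for the boosting update.

The work in their argument lies in the update. They resolve the inner maximization by a case distinction and prove that the result is jointly convex in the two stump weights. They then minimize it by coordinate descent with an inner bisection, for each threshold in a list of slightly shifted points. Turning this into a full proof requires a convergence analysis of coordinate descent on a nonsmooth function, which does not follow from convexity alone (Appendix~\ref{app:examples}). The extension to $l_p$-attacks by Wang et al.\ \cite{wang} keeps the convexity theorem, the coordinate descent and the bisection. For single trees, \textsc{Treant} \cite{treant} obtains robust leaf values from a numerical solver, and Chen et al.\ \cite{chen} approximate the worst case by four representative attacks. The $O(n\log n)$ methods of \cite{vos,guo} optimize different criteria, namely the adversarial Gini impurity and the adversarial $0/1$ loss. We know of no earlier derivation of the exact stump update that avoids an iterative two-variable solver.

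\paragraph{Contributions}
We prove the result of \cite{ah} from one observation: the side of the new split that the attacker prefers depends only on the \emph{difference} of the two leaf values, and these preferences change at only $O(T)$ values of the difference. Between two such values we are fitting two independent leaves, and at such a value we are fitting one. So it suffices to list ordinary leaf fits and keep the best. This removes the joint convexity lemma, the coordinate descent and its convergence analysis, and the shifted thresholds. For the exponential loss it also removes all bisection. The whole proof is in Section~\ref{sec:stumps} and uses nothing from the appendices.

Several ingredients are borrowed. The evaluation argument in Section~\ref{sec:cert} and the one-sided minima \eqref{eq:pq} are those of \cite{ah}. That paper also notes that at a tree node the attack is determined by the sign of the difference, although it still runs coordinate descent for each sign. Fitting two values separately, and tying them together if they violate a constraint, is the basic step of the pool-adjacent-violators method \cite{ayer,best}.

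\section{Boosting and the Robust Objective}
This section sets up the model and the cost conventions, and states the theorem.

\paragraph{Boosting}
The training points are $(x_i,y_i)\in\R^d\times\{-1,1\}$ for $i=1,\dots,n$, and the loss $L:\R\to\R$ is convex and non-increasing. A \emph{stump} on coordinate $j$ is a function
\[
f_{b,u,v}(z)=u\,\Id_{z_j<b}+v\,\Id_{z_j\ge b}.
\]
In the notation of \cite{ah}, $u=w_l$ and $v=w_l+w_r$. The current ensemble $F$ is any sum of $T\ge2$ stumps (pad with zero stumps if needed). Grouping them by coordinate gives $F(z)=\sum_kF_k(z_k)$. The thresholds on coordinate $k$ cut $\R$ into intervals $(-\infty,\beta_1),[\beta_1,\beta_2),\dots,[\beta_m,\infty)$ on which $F_k$ is constant. We call these intervals the \emph{steps} of $F_k$.

A \emph{leaf fit} is the one-variable problem of ordinary boosting. Given a set $A$ of points with margins $m_i$, and a closed interval $K$, it returns a solution of
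\begin{equation}\label{eq:fit}
\min_{t\in K}\ \sum_{i\in A}L(m_i+y_it)
\end{equation}
if there is one. We count real operations at unit cost and charge $O(n)$ for a leaf fit. For $L(m)=e^{-m}$ the objective is $W_+e^{-t}+W_-e^{t}$, where $W_\pm$ is the sum of $e^{-m_i}$ over the points of $A$ with label $\pm1$. The solution is the familiar value $\frac12\ln(W_+/W_-)$ \cite{schapire}, clipped to $K$; if a weight vanishes, the objective is monotone and the fit is trivial. For a general loss, \eqref{eq:fit} is solved by bisection. The same problem is solved in every $w_l$-step of \cite{ah}, and as in their bound we omit the factor due to precision. Appendix~\ref{app:inexact} accounts for it.

\paragraph{Robust optimization}
The attacker can move a feature value $s$ anywhere in the \emph{window} $I(s)=[s^-,s^+]$, where $s^\pm=s\pm\epsilon$. We use only that both ends are non-decreasing in $s$, so the windows may also be clipped to $[0,1]$. With $Q(x)=\prod_kI(x_k)$, the robust margin is
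\[
G(x,y)=\min_{z\in Q(x)}yF(z).
\]
The point $(x,y)$ is a robust error exactly when $G(x,y)\le0$. Since $L$ is non-increasing, its robust loss is $L(G(x,y))$. An optimal update on coordinate $j$ is a minimizer of
\[
R(b,u,v)=\sum_{i=1}^n\ \max_{z\in Q(x_i)}L\big(y_iF(z)+y_if_{b,u,v}(z)\big)
\]
over all $b\in\R$ and $u,v\in J$. Here $J=\R$, or $J=[-w_{\max},w_{\max}]$ if the leaf values are capped.

\begin{theorem}[main result of \cite{ah}, with a smaller bound in (b)]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] The exact robust margin, and hence the robust loss and error, can be computed in $O(T\log T)$ time per input.
\item[(b)] A globally optimal update on a given coordinate can be found, whenever one exists, in time $O(n^2T+T\log T)$, and in particular in time $O(n^2\,T\log T)$.
\end{itemize}
\end{theorem}

As in ordinary boosting, an optimum may fail to exist when $J=\R$. Appendix~\ref{app:inexact} shows that the same algorithm then approaches the infimum, for every loss that is bounded below.

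\section{Exact Robust Boosting of Decision Stumps}\label{sec:stumps}
We prove the two parts of Theorem~\ref{thm:main} in turn.

\subsection{Computing the Robust Margin}\label{sec:cert}
Since $Q(x)$ is a product, each term of $yF$ can be minimized separately:
\[
G(x,y)=\sum_kG_k(x,y),\qquad G_k(x,y)=\min_{s\in I(x_k)}yF_k(s).
\]
Only coordinates that carry a stump contribute. Sort the stumps by coordinate and threshold in $O(T\log T)$ time. Running sums then give the values on all steps, of which there are at most $2T$. Each $G_k$ is the least value of $yF_k$ on a step that meets $I(x_k)$, so every input costs $O(T)$ after this one sort. This proves (a).

\subsection{Computing the Optimal Update}\label{sec:update}
Fix $j$, and write $I_i=I(x_{ij})$ and $c_i=\sum_{k\ne j}G_k(x_i,y_i)$. The smallest margins that the attacker can reach on the two sides of $b$ are
\begin{equation}\label{eq:pq}
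p_i=c_i+\min_{s\in I_i,\ s<b}y_iF_j(s),\qquad
q_i=c_i+\min_{s\in I_i,\ s\ge b}y_iF_j(s),
\end{equation}
where $\min\emptyset=\infty$. The attacker picks the worse side, so
\begin{equation}\label{eq:R}
R(b,u,v)=\sum_{i=1}^nL\big(\min\{p_i+y_iu,\ q_i+y_iv\}\big).
\end{equation}

Let $B$ consist of the thresholds of $F_j$ and the left ends of the windows $I_i$. Then $|B|\le n+T$.

\begin{lemma}\label{le:thresholds}
For every stump on coordinate $j$ there is one with threshold in $B$ and no larger value of $R$. For $b\in B$, the minima in \eqref{eq:pq} can be restricted to $s\in B$.
\end{lemma}

\begin{proof}
Round $s\in I_i$ down to the nearest element of $B$. This keeps $s$ in $I_i$ and does not change $F_j(s)$. It preserves $s<b$, and it preserves $s\ge b$ if $b\in B$. This proves the second claim. It also shows that $p_i$ depends on $b$ only through $B\cap(-\infty,b)$. Rounding $b$ up to $B\cup\{\infty\}$ therefore leaves $p_i$ unchanged, and it cannot decrease $q_i$, which is a minimum over a shrinking set. So $R$ does not increase. The threshold $\infty$ gives a constant, which any $b\in B$ gives with $v=u$.
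\end{proof}

Now fix $b\in B$. The two terms in \eqref{eq:R} differ by $y_i(\kappa_i-(v-u))$, where $\kappa_i=y_i(p_i-q_i)$. Draw the line $v-u=\kappa_i$ for every finite $\kappa_i$. If there are $N$ distinct lines, they cut the $(u,v)$-plane into $N+1$ closed regions, which we call \emph{strips}. Throughout a strip $S$, each point can keep its choice of side. Thus, for a fixed set $A$, the function $R$ agrees on $S$ with
\begin{equation}\label{eq:strip}
R_S(u,v)=\sum_{i\in A}L(p_i+y_iu)+\sum_{i\notin A}L(q_i+y_iv).
\end{equation}
Along a line $v=u+\kappa$ we have
\begin{equation}\label{eq:line}
R(b,u,u+\kappa)=\sum_{i=1}^nL\big(\min\{p_i,\ q_i+y_i\kappa\}+y_iu\big).
\end{equation}
All three sums have the form \eqref{eq:fit}. They give the following \emph{candidates}.
\begin{itemize}
\item For each line, minimize \eqref{eq:line} over $u\in J\cap(J-\kappa)$ by one leaf fit.
\item For each strip $S$, minimize \eqref{eq:strip} over all of $J^2$ by two independent leaf fits, and keep the result if it lies in $S$.
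\end{itemize}
A fit without a solution gives no candidate.

\begin{lemma}\label{le:candidates}
If $R(b,\cdot,\cdot)$ has a minimizer on $J^2$, then one of the candidates is a minimizer.
\end{lemma}

\begin{proof}
If a line contains a minimizer, the fit on that line finds one. Otherwise a minimizer $\theta$ lies in the interior of a strip $S$. It is a local, hence global, minimizer of the convex function $R_S$ on $J^2$. So the two fits for $S$ return a minimizer $\theta'$ of $R_S$, and $R_S$ is constant on the segment from $\theta$ to $\theta'$. If this segment left $S$, it would cross a line at a minimizer of $R$, which we have excluded. Hence $\theta'$ lies in $S$ and minimizes $R$.
\end{proof}

By the two lemmas, the best candidate over all $b\in B$ is an optimal update. It remains to count the candidates. The offset $c_i$ cancels in $\kappa_i$. So, for fixed $b$, a finite $\kappa_i$ is determined by $y_i$ and by the steps of $F_j$ that contain the two ends of $I_i$. As a window slides to the right, each end changes step at most $T$ times, so at most $2T+1$ pairs of steps occur. Hence $N\le\min\{n,4T+2\}$. Each threshold needs $3N+2$ fits, and
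\begin{equation}\label{eq:count}
(n+T)\min\{n,4T+2\}\le n(4T+2)+Tn,
\end{equation}
so there are $O(nT)$ fits in total. Setting up and solving a fit, and evaluating a candidate, take $O(n)$ time. Ordering the distinct lines by insertion takes $O(n(N+1))$ time per threshold. All of this costs $O(n^2T)$.

Finally, Section~\ref{sec:cert} gives the $c_i$ in $O(nT+T\log T)$ time, and sorting $B$ takes $O(n\log n+T\log T)$. By Lemma~\ref{le:thresholds}, the values of $p_i$ and $q_i$ for all $b\in B$ are prefix and suffix minima of the list $(c_i+y_iF_j(s))_{s\in B\cap I_i}$, and so they take $O(n+T)$ time per point. This proves (b). \qed

\section{Robust Splits for Boosted Decision Trees}\label{sec:trees}
The split problem for trees, which has its own derivation in \cite{ah}, is a special case of Section~\ref{sec:update}.

For trees $f_1,\dots,f_T$ with at most $l$ leaves each, \cite{ah} uses the tree-wise margin
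\[
\tilde G(x,y)=\sum_{t=1}^T\min_{z\in Q(x)}yf_t(z).
\]
A sum of minima is at most the minimum of the sum, so $L(\tilde G(x,y))$ is an upper bound on the robust loss. A depth-first traversal that narrows one side of the box $Q(x)$ at each node finds the reachable leaves, and so gives $\tilde G$ in $O(Tl)$ time \cite{ah,chenverif}. A new tree is grown greedily. At a node that can be reached from the points of a set $A$, one seeks the stump that minimizes
\[
\sum_{i\in A}L\Big(\tilde G(x_i,y_i)+\min_{z\in Q(x_i)}y_if_{b,u,v}(z)\Big).
\]
This is \eqref{eq:R} with $F_j=0$ and $c_i=\tilde G(x_i,y_i)$, and both lemmas hold for arbitrary offsets $c_i$. There are at most $n$ thresholds, and the only possible line is $u=v$. So five leaf fits per threshold suffice. This gives $O(n^2)$ time per node and coordinate, and recovers the bound $O(n^2l)$ of \cite{ah} per tree and coordinate. For the exponential loss, Appendix~\ref{app:fast} lowers the cost per node to $O(n\log n)$.

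\section{Conclusions and Outlook}
The exact robust update for boosted stumps needs only the leaf fit that ordinary boosting already uses. The reason is that, for a fixed threshold, $O(T)$ of the attacker's exponentially many assignments of points to sides suffice. For the exponential loss this gives a finite sequence of closed formulas whose cost is nearly linear in $n$. We do not know whether an exact update with this dependence on $n$ is possible for the logistic loss.

\begin{thebibliography}{99}
\small
\bibitem{ah} M.~Andriushchenko and M.~Hein. Provably robust boosted decision stumps and trees against adversarial attacks. \emph{NeurIPS}, 2019. arXiv:1906.03526.
\bibitem{ayer} M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman. An empirical distribution function for sampling with incomplete information. \emph{Ann. Math. Statist.}, 26:641--647, 1955.
\bibitem{best} M.~J. Best, N.~Chakravarti, and V.~A. Ubhaya. Minimizing separable convex functions subject to simple chain constraints. \emph{SIAM J. Optim.}, 10:658--672, 2000.
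\bibitem{treant} S.~Calzavara, C.~Lucchese, G.~Tolomei, S.~A. Abebe, and S.~Orlando. Treant: Training evasion-aware decision trees. arXiv:1907.01197, 2019.
\bibitem{chen} H.~Chen, H.~Zhang, D.~Boning, and C.-J. Hsieh. Robust decision trees against adversarial examples. \emph{ICML}, 2019. arXiv:1902.10660.
\bibitem{chenverif} H.~Chen, H.~Zhang, S.~Si, Y.~Li, D.~Boning, and C.-J. Hsieh. Robustness verification of tree-based models. \emph{NeurIPS}, 2019. arXiv:1906.03849.
\bibitem{guo} J.-Q. Guo, M.-Z. Teng, W.~Gao, and Z.-H. Zhou. Fast provably robust decision trees and boosting. \emph{ICML}, PMLR 162:8127--8144, 2022.
\bibitem{kantchelian} A.~Kantchelian, J.~D. Tygar, and A.~D. Joseph. Evasion and hardening of tree ensemble classifiers. \emph{ICML}, 2016.
\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
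\bibitem{schapire} R.~E. Schapire and Y.~Singer. Improved boosting algorithms using confidence-rated predictions. \emph{Machine Learning}, 37:297--336, 1999.
\bibitem{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{vos} D.~Vos and S.~Verwer. Efficient training of robust decision trees against adversarial examples. \emph{ICML}, 2021. arXiv:2012.10438.
\bibitem{wang} Y.~Wang, H.~Zhang, H.~Chen, D.~Boning, and C.-J. Hsieh. On $\ell_p$-norm robustness of ensemble decision stumps and trees. \emph{ICML}, 2020. arXiv:2008.08755.
\end{thebibliography}

\appendix

\section{Inexact leaf fits and unattained infima}\label{app:inexact}
Suppose that $J$ is bounded or that $L$ is bounded below. Then every leaf fit over a nonempty interval has a finite infimum.

\begin{proposition}
If each such fit returns a point within $\eta$ of its infimum in value, then the best candidate has loss at most $\inf R+3\eta$.
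\end{proposition}

\begin{proof}
By Lemma~\ref{le:thresholds} it suffices to compare with an arbitrary $b\in B$ and $\theta\in J^2$. Let $S$ be a strip containing $\theta$. Its two fits return $\theta'$ with $R_S(\theta')\le R_S(\theta)+2\eta=R(b,\theta)+2\eta$. If $\theta'\in S$, it is a candidate and we are done. Otherwise the segment from $\theta$ to $\theta'$ meets a line bounding $S$. By convexity of $R_S$, at that point $R=R_S\le R(b,\theta)+2\eta$. The fit on this line loses at most another $\eta$.
\end{proof}

If $J$ is bounded and $L$ is $\Lambda$-Lipschitz on the range of margins that occur, ternary search reaches accuracy $\eta$ with $O(\log(2+n\Lambda w_{\max}/\eta))$ evaluations of the objective in \eqref{eq:fit}. The precision enters the running time only through this factor.

\section{A faster update for the exponential loss}\label{app:fast}
The candidates can be computed faster by a sweep with running sums. Such sweeps are standard in tree fitting; see \cite{vos} for their use with robust splits.

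\begin{proposition}
For $L(m)=e^{-m}$, the update of Theorem~\ref{thm:main}(b) can be found in $O(nT\log T+n\log n)$ time.
\end{proposition}

\begin{proof}
Compute the $c_i$ and sort $B$ as before. Sort the points of each label by $x_{ij}$, and store the prefix sums of $e^{-c_i}$. Points that share their label $y$ and the steps containing their two window ends form a contiguous block. There are $g\le\min\{n,4T+2\}$ blocks. For each block, tabulate the prefix and suffix minima of $yF_j$ over the steps that its windows meet. Apart from the sorts, all of this takes $O(nT)$ time.

Go through $b\in B$ in increasing order. By advancing pointers, maintain the step that contains $b$ and, for each label, the numbers of points with $x_{ij}^+<b$ and with $x_{ij}^-<b$. These four counts cut the blocks into at most $g+4$ runs. Within a run, $p_i-c_i$ and $q_i-c_i$ are constant, and each is either $\infty$ or a table entry. Since $L(c_i+m)=e^{-c_i}L(m)$, a run enters \eqref{eq:R} as a single point of weight $\sum e^{-c_i}$. This weight is a difference of two prefix sums.

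Sort the finite values $\kappa$ of the runs in $O(g\log T)$ time, and visit the strips in order. On each strip, \eqref{eq:strip} is a linear combination of $e^{-u},e^{u},e^{-v},e^{v}$. Every run changes side at most once, so maintaining the four coefficients costs $O(g)$ in total. From them, the candidates of the strip and of its bounding lines, and their losses, are obtained in $O(1)$ time. By \eqref{eq:count}, the total over all thresholds is $O((n+T)g\log T)=O(nT\log T)$.
\end{proof}

At a tree node the offsets $c_i$ are given and $F_j=0$, so $g\le2$ and the same procedure takes $O(n\log n)$ time.

\section{Two examples}\label{app:examples}
These examples show why our algorithm departs from the one in \cite{ah} when the ensemble and the loss are arbitrary.

\paragraph{The old thresholds must be searched}
Take the exponential loss, $d=1$, $J=\R$, $\epsilon=1/4$, and two points at $1/2$ with opposite labels. Let $F(z)=-1+2\,\Id_{z\ge\beta}$ with $\beta\in(1/4,3/4)$. The update $f=-F$ has loss $2$. For any stump $f$ with threshold $b\ne\beta$, the function $H=F+f$ still jumps by $2$ at $\beta$. Taking extrema over the window, its loss is
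\[
e^{-\min H}+e^{\max H}\ \ge\ 2e^{(\max H-\min H)/2}\ \ge\ 2e.
\]
So $\beta$ is the only optimal threshold. The list in \cite{ah} is built from the points $x_{ij}\pm(\epsilon+\nu)$, for a small $\nu>0$, and midpoints between them. It misses $\beta$ for all but finitely many choices of $\beta$.

\paragraph{Convexity does not make coordinate descent converge to a minimizer}
The loss $L(m)=\max\{-m,-2m\}$ is convex and strictly decreasing, and $L(m)+L(-m)=|m|$. Take $d=1$, $\epsilon=0$, $b=1/2$ and $F(z)=-1+\Id_{z\ge1/2}$. Place one oppositely labeled pair of points at $0$ and two such pairs at $1$. In the variables of \cite{ah}, the objective is
\[
|w_l-1|+2\,|w_l+w_r|.
\]
At $(0,0)$ it equals $1$, and changing either variable alone increases it. Coordinate descent therefore stops there, although the value at $(1,-1)$ is $0$. The two independent fits in \eqref{eq:strip} minimize $|u-1|$ and $2|v|$, and return the optimum directly.

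\end{document}
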